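\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\reg}{\mathrm{regret}}

\begin{document}
\title{Distributed Online Kernel Learning\\ under Hard Proximity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neighboring devices in a network are often required to make similar predictions on the inputs that they share. We study distributed online learning with multiple kernels when such proximity constraints must hold on every link at every time, the data are arbitrary, and messages travel one hop per time slot. Up to logarithmic factors, we determine the worst-case regret against the best feasible assignment of kernel functions to the learners. If all tolerances are at least $\gamma_0\in[1/T,1/8]$ and no violation is allowed, the optimal regret over $T$ time slots is $\tilde\Theta(\sqrt{T/\gamma_0})$. Learners that predict with kernel expansions cannot attain this rate: their optimal regret is $\tilde\Theta(T^{2/3}/\gamma_0^{1/3})$. If tolerances may vanish, the smallest violation compatible with $\Oc(\sqrt T)$ regret is $\tilde\Theta(T^{-1/2})$ in general and $\tilde\Theta(T^{-1/4})$ for kernel expansions. All upper bounds come from one algorithm, whose guarantee depends on the network only through the logarithm of its size. For the Gaussian kernel, we also determine how the regret moves between the two rates as the curvature of the predictors is allowed to grow.
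\end{abstract}

\section{Introduction}\label{sec:intro}

In sensor networks and other Internet-of-Things systems, each device learns a function from its own data stream, and the functions of nearby devices have to be compatible. Two sensors with overlapping ranges should report similar values in the overlap. A forecast should not jump when a user is handed from one base station to the next. Such requirements concern predictions rather than parameters, and they allow distant devices to differ. They also apply whenever a prediction is made, so a small average violation is not enough. A centralized learner meets them by projection. In a network, a device must act before it knows what distant devices have observed, although a chain of constraints may tie its decision to theirs.

Online multiple kernel learning (OMKL) with random features is a standard tool for learning functions from streams \cite{rahimi,shen}. Distributed single-kernel methods were developed in \cite{bouboulis,koppelkernel}. Chae and Hong \cite{chae,chae2} combined online ADMM \cite{wang} with a distributed Hedge rule to handle a dictionary of kernels. They evaluate learners by two criteria: the loss on local data, and the discrepancy between the \emph{function values} of neighbors. They state $\Oc(\sqrt T)$ bounds for the regret and for the cumulative squared discrepancy, under an assumption on the kernel weights. Their two criteria are our starting point. Agreement on shared inputs was studied for batch kernel regression in \cite{predd}. Proximity constraints, which replace consensus by a tolerance, were studied for parameters in \cite{koppelprox,paternain} and for kernel functions in \cite{pradhan}. These online methods control the violation on average over time.

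The same is true of the work on long-term constraints, both centralized \cite{sinha,yu} and distributed \cite{yi,pan}. Feasibility at every time is obtained in \cite{hutchinson}, for a single learner. Decentralized multitask learning \cite{achddou} allows different comparators at different nodes, but does not constrain the learners. When each learner is evaluated on the data of the whole network, nearly optimal rates are known and grow polynomially with the inverse spectral gap \cite{wan,yang}. For hard constraints between neighbors, the best general method we know of is to project centrally and treat the latency as delayed feedback \cite{weinberger}. Its regret is $\Oc(\sqrt{\Delta T})$ on a network of diameter $\Delta$. We ask whether this loss is necessary.

\vspace{0.1cm}
{\bf Contributions:} Each link has an arbitrary input-dependent tolerance, at least $\gamma_0\ge0$, which the learners may exceed by at most $\epsilon\ge0$ at any time. An algorithm is called \emph{proper} if it predicts with linear combinations of the kernel features, as the kernel methods above do.
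\begin{itemize}
\item We show that the optimal worst-case regret is, up to logarithmic factors,
\begin{align}
&\sqrt T+\min\Big\{T,\ \frac1\epsilon,\ \sqrt{\frac T{\gamma_0}}\Big\}&&\text{for general algorithms},\label{eq:rate1}\\
&\sqrt T+\min\Big\{T,\ \frac1{\epsilon^2},\ \sqrt{\frac T\epsilon},\ \frac{T^{2/3}}{\gamma_0^{1/3}}\Big\}&&\text{for proper algorithms}.\label{eq:rate2}
\end{align}
The upper bounds hold for every connected network and every dictionary. The lower bounds use one kernel and at most $10T$ learners.
\item In particular, with constant tolerances and no violation at all, regret $\tilde\Oc(\sqrt T)$ is achievable whatever the diameter. Proper algorithms can be forced to suffer $\Omega(T^{2/3})$, for the absolute loss and also for the square loss.
\item The rate \eqref{eq:rate2} is also the optimal rate under arbitrary convex constraints between the parameters of neighbors (Remark~\ref{rem:convex}).
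\item For the Gaussian kernel and $\gamma_0=0$, we determine the optimal regret of predictors whose second derivative is bounded by $B$. It interpolates between \eqref{eq:rate2} and \eqref{eq:rate1}.
\end{itemize}
These results concern latency. The size of the messages is not restricted.

Several ingredients are known. Our leaders are Cohen's least-element lists \cite{cohen}, which are closely related to the tree embeddings of \cite{frt}. Averaging solutions computed on overlapping clusters is used for linear programs in \cite{kmw}. The model updates are Bregman proximal steps \cite{chen}. We use the fact that monotone maps commuting with translations are nonexpansive in the maximum norm \cite{crandall}. Blocks of repeated signs are standard in lower bounds for delayed feedback \cite{weinberger,wan}. Improper prediction is known to help in logistic regression \cite{foster}, for a statistical reason. The advantage found here is caused by latency: a centralized proper learner has regret $\Oc(\sqrt T)$ on all our instances.

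Section~\ref{sec:pre} fixes the function class. Section~\ref{sec:methods} describes the problem and the algorithm. Section~\ref{sec:TA} states and proves the bounds, and Section~\ref{sec:con} concludes.

{\em Notations:} We write $[N]=\{1,\dots,N\}$, $(a)_+=\max\{a,0\}$ and $1/0=\infty$. The symbols $C_0$ and $c_0$ denote positive absolute constants. A tilde on $\Oc$ or $\Theta$ hides factors polylogarithmic in the horizon, the number of learners and the number of kernels.

\section{Preliminaries}\label{sec:pre}

A dictionary consists of $P$ kernels $\kappa_p(x,x')=\langle z_p(x),z_p(x')\rangle$ on a set $\Xc$. Each feature map $z_p$ takes values in the unit ball of a Hilbert space $\Hc_p$. This covers exact kernels as well as their random feature approximations. For $\theta=(\theta^1,\dots,\theta^P)\in\Hc_1\times\dots\times\Hc_P$, let
\[
f_\theta(x)=\sum_{p=1}^P\langle\theta^p,z_p(x)\rangle,\qquad
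\|\theta\|=\sum_{p=1}^P\|\theta^p\|_{\Hc_p},\qquad
\Theta=\{\theta:\|\theta\|\le1\}.
\]
Then $|f_\theta(x)|\le\|\theta\|$. The functions $f_\theta$ with $\theta\in\Theta$ are the convex combinations of single-kernel functions of norm at most one. We write $z=(z_1,\dots,z_P)$.

Let $\alpha=1+1/\ln(eP)$ and define
\[
\Lambda=\frac{e^2}{2}\ln(eP),\qquad
\psi(\theta)=\Lambda\Big(\sum_p\|\theta^p\|_{\Hc_p}^\alpha\Big)^{2/\alpha},\qquad
D(u,w)=\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle .
\]
For $1<\alpha\le2$, half the squared norm of $L_\alpha$ is $(\alpha-1)$-strongly convex with respect to that norm \cite{bcl}. The mixed norm in $\psi$ embeds isometrically in $L_\alpha$. By H\"older's inequality it is at least $P^{1/\alpha-1}\|\theta\|\ge\|\theta\|/e$. Hence
\begin{equation}\label{eq:breg}
D(u,w)\ge\tfrac12\|u-w\|^2,\qquad D(u,0)\le\Lambda\quad(u,w\in\Theta).
\end{equation}
We also use the three-point identity \cite{chen}
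\begin{equation}\label{eq:three}
\langle\nabla\psi(\theta)-\nabla\psi(w),u-\theta\rangle=D(u,w)-D(u,\theta)-D(\theta,w).
\end{equation}

\section{Methods}\label{sec:methods}

The learners are the vertices of a connected graph $(\Vc,\Ec)$ with $J=|\Vc|\ge2$ and diameter $\Delta$. Each edge $e$ has a tolerance function $\gamma_e:\Xc\to[0,\infty]$. A family of functions $(f_j)_{j\in\Vc}$ is \emph{$\epsilon$-feasible} if
\begin{equation}\label{eq:feas}
|f_i(x)-f_j(x)|\le\gamma_e(x)+\epsilon\qquad\text{for all }e=\{i,j\}\in\Ec\text{ and }x\in\Xc .
\end{equation}
Consensus is the case $\gamma_e\equiv0$. Agreement on a shared region is the case where $\gamma_e$ is zero on the region and infinite elsewhere. Let $\Uc$ be the set of $u\in\Theta^{\Vc}$ for which $(f_{u_j})_j$ is $0$-feasible. It is closed and convex, and it contains $0$.

The graph, the tolerances, the dictionary and $T$ are known in advance. At time $t$, learner $j$ chooses a function $\hat f_{j,t}:\Xc\to\RR$, receives a sample $(x_{j,t},y_{j,t})$, and sends messages to its neighbors. These arrive before time $t+1$. An algorithm is \emph{$\epsilon$-feasible} if $(\hat f_{j,t})_j$ satisfies \eqref{eq:feas} almost surely, for every $t$ and every data sequence. It is \emph{proper} if each $\hat f_{j,t}$ equals $f_\theta$ for some $\theta$, of any norm. For a loss function $\Lc$, its regret is
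\[
\reg(T)=\sup_{u\in\Uc}\ \frac1J\sum_{j\in\Vc}\sum_{t=1}^T
\Big[\Lc\big(\hat f_{j,t}(x_{j,t}),y_{j,t}\big)-\Lc\big(f_{u_j}(x_{j,t}),y_{j,t}\big)\Big].
\]

\begin{remark}
Unlike \cite{chae,chae2}, we average over the learners. This is necessary for arbitrary data. Take two neighbors with $\gamma_e\equiv0$, the absolute loss, and a single input with $\kappa_1(x,x)=1$. Give them the labels $+1$ and $-1$ before time $T$, and a common label $\sigma\in\{\pm1\}$ at time $T$. The best common function predicts $\sigma$. If the total discrepancy is $o(T)$, one learner has loss at least $T-o(T)$ before time $T$. When $\sigma$ is that learner's label, all of this loss is individual regret.
\end{remark}

The proposed method, proximity-constrained OMKL (POMKL), separates learning from prediction. Each learner keeps a private model, which reacts to its data immediately and may be infeasible. For every radius $\rho$, it also receives a proposal from a leader within distance $\rho$. Proposals from larger radii are older but are coordinated over larger regions. The prediction is built by moving through the proposals from the oldest to the newest.

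\subsection{Leaders and Parameters}

Give the learners distinct ranks. For $\rho\in[\Delta]$, the \emph{leader} $c_\rho(j)$ is the learner of smallest rank within distance $\rho$ of $j$. A radius $\rho$ \emph{splits} an edge $\{i,j\}$ if $c_\rho(i)\ne c_\rho(j)$. The radius $\Delta$ splits no edge. Let $L=2\log_2(J+1)$.

\begin{lemma}\label{lem:rank}
There is a ranking under which every edge is split by at most $2L$ radii.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:rank}. \end{IEEEproof}

Fix such a ranking. Let $\Ic_c=\{(j,\rho):c_\rho(j)=c\}$, and let $\Vc_c$ be the set of learners that appear in $\Ic_c$. Let $\Uc_c\subseteq\Theta^{\Vc_c}$ consist of the families that satisfy \eqref{eq:feas} with $\epsilon=0$ on all edges inside $\Vc_c$.

The algorithm takes a target violation $\tau\in(0,1]$ and sets $s=\tau/(8L)$. It uses one of two \emph{link functions}:
\[
\text{linear: }\ \varphi(a)=sa/2,\ \text{ with }\mu=1;\qquad\qquad
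\text{saturating: }\ \varphi(a)=s\tanh(a/\mu),\ \text{ with }\mu\in[s,1].
\]
Both are odd, increasing, $1$-Lipschitz, and concave on $[0,\infty)$. Both satisfy
\begin{equation}\label{eq:link}
\varphi(2)\le s,\qquad \varphi(a)\ge\frac s2\min\Big\{1,\frac a\mu\Big\}\quad(a\ge0).
\end{equation}
The remaining parameters are $\eta=\sqrt{2\Lambda/T}$ and, for $1\le\rho<\Delta$,
\begin{equation}\label{eq:par}
b_1=\max\Big\{\frac\tau4,\sqrt{\frac{\Lambda\mu}{sT}}\Big\},\qquad
b_{\rho+1}=b_\rho+\varphi\Big(\frac{b_\rho}2\Big),\qquad
a_\rho=\frac{24}{b_\rho}-\frac{24}{b_{\rho+1}},\qquad a_\Delta=\frac{24}{b_\Delta}.
\end{equation}

\subsection{The Proposed POMKL}

All models, proposals and gradients with a time index $t\le0$ are zero. At each time $t\ge1$ there are three steps.

\vspace{0.1cm}
{\bf i) Global step:} Each leader $c$ fits a feasible family to the private models that have reached it:
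\begin{equation}\label{eq:global}
v_{c,t}=\argmin_{v\in\Uc_c}\sum_{(j,\rho)\in\Ic_c}a_\rho D(v_j,\theta_{j,t-\rho}).
\end{equation}
The \emph{proposal} of radius $\rho$ for learner $j$ at time $t$ is $w^\rho_{j,t}=(v_{c_\rho(j),\,t-\rho})_j$. Since $j$ and $c_\rho(j)$ are at most $\rho$ hops apart, both $\theta_{j,t-\rho}$ and $w^\rho_{j,t}$ can be delivered in time.

\vspace{0.1cm}
{\bf ii) Local step:} Learner $j$ updates its private model:
\begin{equation}\label{eq:local}
\theta_{j,t}=\argmin_{\theta\in\Theta}\ \langle g_{j,t-1},\theta\rangle+\frac1\eta D(\theta,\theta_{j,t-1})+\sum_{\rho=1}^\Delta a_\rho D(\theta,w^\rho_{j,t}).
\end{equation}
Here $g_{j,t}=\Lc'(f_{\theta_{j,t}}(x_{j,t}),y_{j,t})\,z(x_{j,t})$, where $\Lc'\in[-1,1]$ is a subgradient in the first argument.

\vspace{0.1cm}
{\bf iii) Prediction step:} Learner $j$ starts from $F^\Delta_{j,t}=f_{w^\Delta_{j,t}}$. For $\rho=\Delta-1,\dots,1$, it sets, separately for each input $x$,
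\begin{equation}\label{eq:walk}
F^\rho_{j,t}(x)=M\big(F^{\rho+1}_{j,t}(x),\,f_{w^\rho_{j,t}}(x)\big),\qquad\text{where } M(a,b)=a+\varphi(b-a).
\end{equation}
It then moves a short distance toward its private model:
\begin{equation}\label{eq:out}
\tilde f_{j,t}=(1-\lambda_{j,t})F^1_{j,t}+\lambda_{j,t}f_{\theta_{j,t}},\qquad
\lambda_{j,t}=\min\Big\{1,\frac{\tau}{4\Gamma_{j,t}}\Big\},\qquad
\Gamma_{j,t}=b_1+\frac12\sum_{\rho=1}^\Delta a_\rho\|\theta_{j,t}-w^\rho_{j,t}\|^2 .
\end{equation}
The prediction is $\hat f_{j,t}=\nu\tilde f_{j,t}$ for a fixed shrinkage factor $\nu\in(0,1]$. With the linear link, it equals $f_\theta$ for some $\theta\in\Theta$, so the algorithm is proper. With the saturating link, it is a nonlinear function of the values of $\Delta+1$ kernel expansions.

\begin{algorithm}
\caption{POMKL (at learner $j$)}
\begin{algorithmic}[1]
\State {\bf Input:} Network, ranking, tolerances, dictionary, and $(T,\tau,\varphi,\nu)$.
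\For{$t=1,\dots,T$}
\State If $\Ic_j\neq\emptyset$, compute $v_{j,t}$ by \eqref{eq:global}.
\State Compute $\theta_{j,t}$ by \eqref{eq:local}, and output $\hat f_{j,t}=\nu\tilde f_{j,t}$ by \eqref{eq:walk}--\eqref{eq:out}.
\State Receive $(x_{j,t},y_{j,t})$ and compute $g_{j,t}$.
\State Forward private models and proposals one hop along shortest paths.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:TA}

We make two assumptions.
\begin{itemize}
\item {\bf (a1)} For each label $y$, the loss $\Lc(\cdot,y)$ is convex and $1$-Lipschitz on $[-1,1]$.
\item {\bf (a2)} All tolerances satisfy $\gamma_e(x)\ge\gamma_0$, where $\gamma_0\in[0,1]$.
\end{itemize}
Assumption {\bf (a1)} covers the absolute, hinge and logistic losses, and the square loss $(\hat y-y)^2/4$, for labels in $[-1,1]$. Assumption {\bf (a2)} is no restriction when $\gamma_0=0$. The three main results follow, and they are proved in Sections~\ref{sec:p1}--\ref{sec:p3}.

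\begin{theorem}\label{thm:upper}
Assume {\bf (a1)} and {\bf (a2)}, and let $\epsilon\in[0,1]$. For every network and dictionary:

(i) There is a deterministic $\epsilon$-feasible algorithm such that, for all data,
\[
\reg(T)\le\sqrt{2\Lambda T}+C_0\min\Big\{T,\ \frac{\Lambda L^2}{\epsilon},\ L\sqrt{\frac{\Lambda T}{\gamma_0}}\Big\}.
\]

(ii) There is a deterministic $\epsilon$-feasible proper algorithm such that, for all data,
\[
\reg(T)\le\sqrt{2\Lambda T}+C_0\min\Big\{T,\ \frac{\Lambda L}{\epsilon^2},\ \sqrt{\frac{\Lambda LT}{\epsilon}},\ \Big(\frac{\Lambda LT^2}{\gamma_0}\Big)^{1/3}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $T\ge1$, $\epsilon\in[0,1/40]$, $\gamma_0\in[0,1/8]$ and $P=1$, and let $\Lc$ be the absolute loss. In each case below, there is a network with at most $10T$ learners and tolerances satisfying {\bf (a2)} on which the claim holds. Algorithms may use shared randomness.

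(i) For any kernel with $\kappa(x,x)=1$ for some $x$, every $\epsilon$-feasible algorithm has, on some data sequence,
\[
\EE[\reg(T)]\ge c_0\Big(\sqrt T+\min\Big\{T,\ \frac1\epsilon,\ \sqrt{\frac T{\gamma_0}}\Big\}\Big).
\]

(ii) For the linear kernel on a Euclidean unit ball of a suitable dimension at most $T^{2/3}+2$, every $\epsilon$-feasible proper algorithm has, on some data sequence,
\[
\EE[\reg(T)]\ge c_0\Big(\sqrt T+\min\Big\{T,\ \frac1{\epsilon^2},\ \sqrt{\frac T\epsilon},\ \Big(\frac{T^2}{\gamma_0}\Big)^{1/3}\Big\}\Big).
\]
\end{theorem}

For the last result, let $\Xc=\RR$ and $\kappa(x,x')=e^{-(x-x')^2/2}$. An algorithm is \emph{$B$-smooth} if all its predictors are twice continuously differentiable with $|\hat f_{j,t}''|\le B$. The reproducing property gives $|f_\theta'|\le\|\theta\|$ and $|f_\theta''|\le\sqrt3\|\theta\|$. Thus every proper algorithm with bounded norms is $B$-smooth for a constant $B$.

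\begin{theorem}\label{thm:gauss}
For this kernel, let $\gamma_0=0$, $\epsilon>0$ and $10\le B\le1/(64\epsilon)$. Put
\[
\Phi=\sqrt T+\min\bigg\{T,\ \frac1\epsilon+\min\Big\{\frac1{B\epsilon^2},\sqrt{\frac T{B\epsilon}}\Big\}\bigg\}.
\]
Under {\bf (a1)}, every network has an $\epsilon$-feasible $B$-smooth algorithm with $\reg(T)\le C_0L^2\Phi$. For the absolute loss, there is a network with at most $10T$ learners on which every such algorithm has $\EE[\reg(T)]\ge c_0\Phi$ for some data sequence.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:p1}

The map $M$ in \eqref{eq:walk} is nondecreasing in both arguments, and its value lies between them. It also satisfies $M(-a,-b)=-M(a,b)$ and $M(a+d,b+d)=M(a,b)+d$. Consequently
\begin{equation}\label{eq:nonexp}
|M(a,b)-M(a',b')|\le\max\{|a-a'|,\,|b-b'|\},
\end{equation}
and all the functions in \eqref{eq:walk} and \eqref{eq:out} take values in $[-1,1]$.

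We need two lemmas. The first shows that the regret of the private models falls when they disagree with the proposals. The second shows that this gain pays for predicting with $F^1_{j,t}$ instead, apart from the term $b_1$.

\begin{lemma}\label{lem:regret}
For every $u\in\Uc$,
\[
\frac1J\sum_{j}\sum_{t=1}^T\Big[\langle g_{j,t},\theta_{j,t}-u_j\rangle+\frac12\sum_{\rho}a_\rho\|\theta_{j,t}-w_{j,t}^\rho\|^2\Big]
\le\sqrt{2\Lambda T}+48\Lambda\sum_{\rho=1}^\Delta\frac1{b_\rho}.
\]
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:regret}. \end{IEEEproof}

\begin{lemma}\label{lem:track}
For all $j$, $t$ and $x$, we have $|F^1_{j,t}(x)-f_{\theta_{j,t}}(x)|\le\Gamma_{j,t}$.
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:track}. \end{IEEEproof}

Since $\Gamma_{j,t}\ge b_1\ge\tau/4$, Lemma~\ref{lem:track} and \eqref{eq:out} give, at every input,
\begin{equation}\label{eq:two}
|\tilde f_{j,t}-F^1_{j,t}|\le\tau/4,\qquad |\tilde f_{j,t}-f_{\theta_{j,t}}|\le\Gamma_{j,t}-\tau/4 .
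\end{equation}

{\em (a) Feasibility:} Fix a time $t$, an edge $e=\{i,j\}$ and an input $x$. Let $n_\rho$ be the number of radii in $\{\rho,\dots,\Delta\}$ that split $e$. We show by downward induction that
\[
|F^\rho_{i,t}(x)-F^\rho_{j,t}(x)|\le\gamma_e(x)+2sn_\rho .
\]
If $\rho$ does not split $e$, then $w^\rho_{i,t}$ and $w^\rho_{j,t}$ are components of the same element of some $\Uc_c$. Their values at $x$ therefore differ by at most $\gamma_e(x)$. This proves the case $\rho=\Delta$ and, by \eqref{eq:nonexp}, the induction step for such $\rho$. If $\rho$ splits $e$, each of the two values moves by at most $\varphi(2)\le s$, which proves the remaining step.

By Lemma~\ref{lem:rank}, $2sn_1\le4Ls=\tau/2$. With the first bound in \eqref{eq:two}, it follows that $(\tilde f_{j,t})_j$ is $\tau$-feasible.

\vspace{0.1cm}
{\em (b) Learning accuracy:} Take $\nu=1$. By {\bf (a1)} and the second bound in \eqref{eq:two}, the loss of $\tilde f_{j,t}$ exceeds that of $f_{u_j}$ by at most $\langle g_{j,t},\theta_{j,t}-u_j\rangle+\Gamma_{j,t}-\tau/4$. Lemma~\ref{lem:regret} then yields
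\[
\reg(T)\le\sqrt{2\Lambda T}+\Big(b_1-\frac\tau4\Big)T+48\Lambda\sum_{\rho=1}^\Delta\frac1{b_\rho}.
\]
While $b_\rho\le2\mu$, \eqref{eq:link} gives $b_{\rho+1}\ge(1+s/(4\mu))b_\rho$. These radii contribute at most $(1+4\mu/s)/b_1\le5\mu/(sb_1)$ to the sum. For the linear link, the same growth rate holds at all radii, so this bounds the whole sum.

For the saturating link, once $b_\rho>2\mu\ge2s$ each increment is at least $s/2$. The $k$th remaining term is then at most $2/(ks)$, and these terms add up to at most $2(1+\ln\Delta)/s\le2L/s$.

The definition of $b_1$ also gives $(b_1-\tau/4)T\le\Lambda\mu/(sb_1)$. Substituting $b_1$ and $s$, we obtain
\begin{equation}\label{eq:master}
\reg(T)\le\sqrt{2\Lambda T}+241\min\Big\{\frac{32\mu\Lambda L}{\tau^2},\sqrt{\frac{8\mu\Lambda LT}{\tau}}\Big\}+\frac{768\Lambda L^2}{\tau},
\end{equation}
where the last term is absent for the linear link.

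\vspace{0.1cm}
{\em (c) Choice of parameters:} For (i), use the saturating link with $\mu=s$. The minimum in \eqref{eq:master} is then at most $4\Lambda/\tau$. For (ii), use the linear link. If $\epsilon>0$, the choice $\tau=\epsilon$, $\nu=1$ gives the terms involving $\epsilon$. Predicting zero is proper and $0$-feasible, and it gives the term $T$.

If $\gamma_0>0$, let $\nu=\gamma_0/(\gamma_0+\tau)$. By {\bf (a2)}, $\nu(\gamma_e(x)+\tau)\le\gamma_e(x)$, so the algorithm is $0$-feasible. Shrinking adds at most $(1-\nu)T\le\tau T/\gamma_0$ to \eqref{eq:master}. The terms involving $\gamma_0$ follow by taking
\[
\tau=L\sqrt{\Lambda\gamma_0/T}\ \text{ in (i)},\qquad \tau=(\Lambda L\gamma_0^2/T)^{1/3}\ \text{ in (ii)}.
\]
In both cases the claimed term equals $\tau T/\gamma_0$. If this $\tau$ exceeds $1$, the term exceeds $T$ and predicting zero suffices. Using the best of these choices completes the proof.

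\begin{remark}\label{rem:convex}
Part (ii) extends to arbitrary constraints $(\theta_i,\theta_j)\in\mathcal C_e$, where $\mathcal C_e$ is closed and convex and contains all pairs with both norms at most $\gamma_0/2$. Here $\epsilon$-feasibility means that a point of $\mathcal C_e$ is reached by moving each parameter by at most $\epsilon/2$.

Indeed, Lemma~\ref{lem:regret} is unchanged. With the linear link, the parameter of $F^1_{j,t}$ is a convex combination of the proposals. Its weights are the same for all learners and are at most $s/2$ for $\rho<\Delta$. Replacing the proposals at the split radii by zero gives a point of $\mathcal C_e$ and moves each parameter by at most $Ls=\tau/8$. Lemma~\ref{lem:track} and \eqref{eq:two} hold in the parameter norm (see Appendix~\ref{app:track}). Before shrinking, the output pair is thus $\omega+\xi$, where $\omega\in\mathcal C_e$ and both components of $\xi$ have norm at most $\tau/2$. For $\nu=\gamma_0/(\gamma_0+\tau)$, we get $\nu(\omega+\xi)=\nu\omega+(1-\nu)(\gamma_0/\tau)\xi\in\mathcal C_e$. The instances of Theorem~\ref{thm:lower}(ii) are of this form, so \eqref{eq:rate2} is also optimal for this larger class.
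\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:p2}

The data depend on independent uniform signs $\sigma_1,\sigma_2,\dots$. Giving a learner the pair $(x,\bar y)$ means giving it the input $x$ and a label in $\{\pm1\}$ with mean $\bar y$, drawn with fresh randomness. For learners and times not mentioned, $\bar y=0$.

Define the \emph{gain} of a family $(f_j)$ at time $t$ as $\sum_j\bar y_{j,t}f_j(x_{j,t})$. For $y=\pm1$ we have $|\hat y-y|\ge1-y\hat y$, with equality if $|\hat y|\le1$. Hence, for any $u\in\Uc$ that depends only on the signs,
\begin{equation}\label{eq:gain}
J\,\EE[\reg(T)]\ge\EE[\text{total gain of }u]-\EE[\text{total gain of the algorithm}].
\end{equation}
We may assume that the predictions at the samples are integrable, since otherwise the expected regret is infinite. A lower bound for random data implies the same bound for some fixed sequence.

The second and fourth moments give $\EE|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/3}$. Suppose that all learners receive $(x,\sigma_t)$ at time $t$, where $\kappa(x,x)=1$. The algorithm has expected gain zero. Comparing with $u_j=\pm z(x)$ gives $\EE[\reg(T)]\ge\sqrt{T/3}$ on every network. It remains to obtain the second term of each bound. Put $X=1/(40\epsilon)\ge1$ and $Y=1/(8\gamma_0)\ge1$.

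\vspace{0.1cm}
{\em (a) General algorithms:} Let $K,m$ be positive integers with
\begin{equation}\label{eq:c1}
K^2m\le T,\qquad Km\le X,\qquad m\le Y .
\end{equation}
Take a path with $m$ edges. Attach a group $A^+$ of $m+1$ learners to one end and a group $A^-$ of $m+1$ learners to the other. Then $J=3(m+1)\le6T$. All tolerances equal $\gamma=1/(8m)\ge\gamma_0$.

Use $K^2$ blocks of $m$ time slots. In block $k$, the group $A^+$ receives $(x,(1+\sigma_k)/2)$ and the group $A^-$ receives $(x,-1/2)$. Match the two groups in pairs. A pair with predictions $\hat y^+,\hat y^-$ has gain
\[
\frac{1+\sigma_k}2(\hat y^+-\hat y^-)+\frac{\sigma_k}2\hat y^-
\le\frac{1+\sigma_k}2(m+2)(\gamma+\epsilon)+\frac{\sigma_k}2\hat y^- .
\]
No information about $\sigma_k$ reaches $A^-$ during block $k$. The expected gain of the pair is therefore at most $(m+2)(\gamma+\epsilon)/2$ per slot.

The comparator uses multiples of $z(x)$. Its value at $x$ is $\frac12\operatorname{sign}(\sum_k\sigma_k)$ on $A^-$, and it rises by $\gamma$ along each edge toward $A^+$. It belongs to $\Uc$ because $(m+2)\gamma\le3/8$. Its expected total gain per pair is $K^2m(m+2)\gamma/2+\frac m4\EE|\sum_k\sigma_k|$. By \eqref{eq:gain} and $Km\epsilon\le1/40$,
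\[
\EE[\reg(T)]\ge\frac13\Big(\frac{Km}{4\sqrt3}-\frac32K^2m^2\epsilon\Big)\ge\frac{Km}{30}.
\]
Let $Q=\min\{T,X,\sqrt{YT}\}$. The real numbers $m=\max\{1,Q^2/T\}$ and $K=Q/m$ are at least $1$ and satisfy \eqref{eq:c1}. Rounding them down gives regret at least $Q/120$, which proves (i).

\vspace{0.1cm}
{\em (b) Proper algorithms:} A linear function that changes by $1/K$ between two inputs at distance $1/K$ must have a slope of constant size. We attach a long path along which changing this slope is costly. Let $K,m$ be positive integers with
\begin{equation}\label{eq:c2}
K^3m\le T,\qquad Km\le X,\qquad m\le Y .
\end{equation}
Put $r=Km$, $N=2K^2m$ and $\gamma=1/(8m)$. Let $\hv,\qv,\ev_1,\dots,\ev_{K^2}$ be an orthonormal basis of the input space.

\emph{Network.} For each $k\in[K^2]$, take a path with vertices $(k,0),\dots,(k,r)$. Let $\zeta(n)$ be the distance from $n$ to the nearest multiple of $2m$. For $l\in[K]$, let $n_l^+$ and $n_l^-$ be the elements of $\{(l-1)m,lm\}$ with $\zeta(n_l^+)=m$ and $\zeta(n_l^-)=0$. Add the following learners.
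\begin{itemize}
\item For each $l$, there are groups $S_l^+$ and $S_l^-$ of $N$ learners each. Every member of $S_l^\pm$ is adjacent to $(k,n_l^\pm)$ for all $k$.
\item There are groups $A^+$ and $A^-$ of $KN$ learners each. Every member is adjacent to $(k,0)$ for all $k$.
\end{itemize}
The paths have $K^2(r+1)\le KN$ vertices, so $J\le5KN\le10T$. Give $(k,n)$ the position $n$, and give each group the position at which it is attached. An edge changes the position by at most one. Hence $(k,r)$ is at distance at least $r$ from $A^+\cup A^-$.

\emph{Tolerances.} For $\sigma=\pm1$, define
\[
x^-_{k,\sigma}=\frac{\hv+\sigma\ev_k}2,\qquad x^+_{k,\sigma}=x^-_{k,\sigma}+\frac{\sigma\qv}{2K}.
\]
The tolerance is $\gamma$ at the following inputs and infinite elsewhere:
\begin{itemize}
\item $(\hv+\qv)/2$ and $(\hv-\qv)/2$, on the edges of the paths;
\item $\hv/2$, on the edges at $S_l^\pm$;
\item $x^\pm_{k,1}$ and $x^\pm_{k,-1}$, on the edges between $A^\pm$ and $(k,0)$.
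\end{itemize}

\emph{Data.} Use $K^2$ blocks of $r$ time slots. In block $k$, the group $S_l^\pm$ receives $(\hv/2,\pm1)$ and the group $A^\pm$ receives $(x^\pm_{k,\sigma_k},\pm1)$. Match $S_l^+$ with $S_l^-$ and $A^+$ with $A^-$ in pairs.

\emph{Gain of the comparator.} Let
\[
u_{(k,n)}=2\gamma\zeta(n)\hv+\frac{\sigma_k}2\qv,\qquad
u_{S_l^+}=2\gamma(m+1)\hv,\qquad
u_{S_l^-}=u_{A^-}=-2\gamma\hv,\qquad
u_{A^+}=2\gamma\hv+\frac1{2K}\sum_{k=1}^{K^2}\sigma_k\ev_k .
\]
All these vectors have norm at most $1$, and every constrained difference equals $\pm\gamma$. This is immediate except on the edges at $A^+$, where
\[
\langle u_{A^+}-u_{(k,0)},\,x^+_{k,\sigma}\rangle=\gamma+\frac{\sigma\sigma_k}{4K}-\frac{\sigma\sigma_k}{4K}=\gamma .
\]
Thus $u\in\Uc$. Each of the $KN$ pairs from the groups $S_l^\pm$ gains $(m+2)\gamma$. Each of the $KN$ pairs from $A^\pm$ gains $2\gamma+1/(4K)$. The gain per slot is therefore
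\begin{equation}\label{eq:gu}
KN(m+4)\gamma+N/4 .
\end{equation}

\emph{Gain of the algorithm.} Fix a time $t$ in block $k$. Write $\gamma'=\gamma+\epsilon$, $h_n=\hat f_{(k,n),t}(\hv/2)$ and $q_n=\hat f_{(k,n),t}(\qv/2)$. The predictors are linear, so the two constraints on a path edge give
\[
|h_{n+1}-h_n|+|q_{n+1}-q_n|\le\gamma' .
\]
A pair from $S_l^\pm$ therefore gains at most
\[
2\gamma'+h_{n_l^+}-h_{n_l^-}\le(m+2)\gamma'-|q_{lm}-q_{(l-1)m}| .
\]
By linearity again, a pair from $A^\pm$ gains at most
\[
2\gamma'+\hat f_{(k,0),t}(x^+_{k,\sigma_k})-\hat f_{(k,0),t}(x^-_{k,\sigma_k})=2\gamma'+\sigma_kq_0/K .
\]
Summing over all pairs bounds the gain by
\[
KN(m+4)\gamma'+N\big(\sigma_kq_0-|q_r-q_0|\big)\le KN(m+4)\gamma'+N\sigma_kq_r .
\]
The sign $\sigma_k$ enters the data only at $A^\pm$, and it cannot reach $(k,r)$ during block $k$. Given all other randomness, the last term thus has mean zero.

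Now compare with \eqref{eq:gu}. Since $K(m+4)\epsilon\le5Km\epsilon\le1/8$, the expected difference is at least $N/8$ in each of the $K^3m$ slots. By \eqref{eq:gain},
\begin{equation}\label{eq:lb2}
\EE[\reg(T)]\ge\frac{K^3m\cdot N/8}{5KN}=\frac{K^2m}{40}.
\end{equation}
Let $Q=\min\{T,X^2,\sqrt{XT},(YT^2)^{1/3}\}$, and take the real numbers $m=\max\{1,Q^3/T^2\}$ and $K=\sqrt{Q/m}$. Both are at least $1$. They satisfy \eqref{eq:c2}, because $K^3m=\sqrt{Q^3/m}\le T$, $Km=\max\{\sqrt Q,Q^2/T\}\le X$ and $m\le Y$. Rounding them down gives regret at least $Q/320$, which proves (ii).

\begin{remark}
The bound \eqref{eq:lb2} holds, divided by $4$, for the square loss $(\hat y-y)^2/4$. At the samples of $S_l^\pm$ and $A^\pm$, the comparator's prediction $y^*$ does not depend on the signs, and $|y^*|\le3/8$. Replace the label $\pm1$ by $y^*\pm1/2$, and replace all other samples by $(0,0)$. By convexity, the excess loss of a prediction $\hat y$ is at least $\pm(y^*-\hat y)/4$. This is a quarter of the difference in gains.
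\end{remark}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:p3}

{\em (a) Upper bound:} Use the saturating link with $\tau=\epsilon$, $\nu=1$ and $\mu=10/B\in[s,1]$, or predict zero if that gives a better bound. Feasibility and the regret bound follow from Section~\ref{sec:p1} and \eqref{eq:master}. It remains to check smoothness.

One step of \eqref{eq:walk} has the form $G=F+\varphi(f-F)$, where $|f'|\le1$ and $|f''|\le\sqrt3$. With $\omega=\varphi'(f-F)\in[0,1]$,
\[
G'=(1-\omega)F'+\omega f',\qquad
G''=(1-\omega)F''+\omega f''+\varphi''(f-F)\,(f'-F')^2 .
\]
By induction, all first derivatives are bounded by $1$. Since $|\varphi''|\le2\varphi'/\mu$, we get
\[
|G''|\le(1-\omega)|F''|+\omega(\sqrt3+8/\mu).
\]
All second derivatives are therefore bounded by $\sqrt3+0.8B\le B$. The step \eqref{eq:out} preserves this bound, because $\lambda_{j,t}$ does not depend on the input.

\vspace{0.1cm}
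{\em (b) Lower bound:} Theorem~\ref{thm:lower}(i) gives the terms $\sqrt T$ and $\min\{T,1/\epsilon\}$. It suffices to give a second network for the remaining term and to use whichever network has the larger bound. Let
\[
r=\Big\lfloor\min\Big\{T,\frac1{64B\epsilon}\Big\}\Big\rfloor,\qquad
K=\Big\lfloor\min\Big\{\sqrt{\frac Tr},\frac1{16\epsilon}\Big\}\Big\rfloor,\qquad
\delta=\frac1{2K},\qquad x_k=3k .
\]
Take $K^2$ paths $(k,0),\dots,(k,r)$ whose edges have tolerance identically zero. Add groups $A^\pm$ of $N=K^2(r+1)$ learners each, adjacent to every $(k,0)$. Then $J=3N\le6T$. The edges from $(k,0)$ to $A^+$ have tolerance zero at $x_k+\delta$, and those to $A^-$ have tolerance zero at $x_k$. Their tolerances are infinite elsewhere. Use $K^2$ blocks of $r$ slots. In block $k$, the group $A^+$ receives $(x_k+\delta,\sigma_k)$ and the group $A^-$ receives $(x_k,-\sigma_k)$.

The function $\chi(x)=xe^{-x^2/2}$ is a derivative of the kernel and has norm $1$. The comparator assigns $\sigma_k\chi(\cdot-x_k)$ to path $k$ and zero to $A^-$. To $A^+$ it assigns the minimum-norm interpolant of the values $\sigma_k\chi(\delta)$ at the points $x_k+\delta$. The Gram matrix of these points has unit diagonal and off-diagonal row sums at most $2\sum_{n\ge1}e^{-9n^2/2}<3/4$. Its eigenvalues exceed $1/4$, so the interpolant has squared norm at most $4K^2\delta^2=1$. The comparator is thus in $\Uc$, and it gains $\chi(\delta)\ge7\delta/8$ per pair and slot.

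Fix a time in block $k$, and let $f_0$ and $f_r$ be the predictors of $(k,0)$ and $(k,r)$. Their difference $g$ satisfies $|g|\le r\epsilon$ and $|g''|\le2B$ on $\RR$. The Landau--Hadamard inequality $\|g'\|_\infty^2\le2\|g\|_\infty\|g''\|_\infty$ gives $|g'|\le2\sqrt{Br\epsilon}\le1/4$. A pair from $A^\pm$ therefore gains at most
\[
2\epsilon+\sigma_k\big(f_0(x_k+\delta)-f_0(x_k)\big)
\le2\epsilon+\frac\delta4+\sigma_k\big(f_r(x_k+\delta)-f_r(x_k)\big).
\]
The last term has conditional mean zero as before, and $2\epsilon\le\delta/4$. The expected gain of a pair is thus at most $\delta/2$. By \eqref{eq:gain},
\[
\EE[\reg(T)]\ge K^2r\cdot\frac13\cdot\frac{3\delta}8=\frac{Kr}{16}
\ge c_0\min\Big\{T,\ \frac1{B\epsilon^2},\ \sqrt{\frac T{B\epsilon}}\Big\},
\]
which completes the proof.

\section{Concluding Remarks}\label{sec:con}

We determined, up to logarithmic factors, the worst-case regret of distributed online kernel learning when the predictions of neighbors must be close at every time. With tolerances bounded away from zero, the constraints can be met exactly while the regret stays within a logarithmic factor of the centralized rate. This requires predictors outside the span of the kernel features, since otherwise the optimal exponent of $T$ is $2/3$.

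Three questions remain open. First, a leader in POMKL handles the models of all its followers, and we do not know whether \eqref{eq:rate1} can be attained with a few models per link and time slot. Second, the lower bounds hold for particular networks and tolerances, and we do not know the optimal proper rate when each tolerance is constant over all inputs. Third, we have not determined whether the factors of $\log J$ are necessary.

\appendices

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

Draw the ranking uniformly at random. For a learner $j$, list all learners by distance from $j$, breaking ties in a fixed way. Let $N_j$ count the entries whose rank is smaller than that of all earlier entries. Every leader $c_\rho(j)$ is such an entry. The $n$th entry has this property with probability $1/n$, independently for different $n$. Thus $\EE[2^{N_j}]=\prod_{n=1}^J(1+1/n)=J+1$. Some ranking therefore has $\sum_j2^{N_j}\le J(J+1)$, and so $N_j\le L$ for all $j$. The rank of $c_\rho(j)$ is nonincreasing in $\rho$, so each learner changes its leader fewer than $L$ times.

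Suppose that $\rho$ splits $\{i,j\}$, and that $c_\rho(j)$ has the smaller rank of the two leaders. Then $\rho<\Delta$, and $c_\rho(j)$ is within distance $\rho+1$ of $i$. Hence $c_{\rho+1}(i)\ne c_\rho(i)$. At every split radius, one of the two endpoints thus changes its leader. There are at most $2L$ such radii.

\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}

For the analysis, run \eqref{eq:global} and \eqref{eq:local} up to time $T+1$. The optimality condition for \eqref{eq:local} and the identity \eqref{eq:three} give
\begin{align*}
\langle g_{j,t-1},\theta_{j,t}-u_j\rangle
&\le\frac1\eta\big[D(u_j,\theta_{j,t-1})-D(u_j,\theta_{j,t})-D(\theta_{j,t},\theta_{j,t-1})\big]\\
&\quad+\sum_\rho a_\rho\big[D(u_j,w^\rho_{j,t})-D(u_j,\theta_{j,t})-D(\theta_{j,t},w^\rho_{j,t})\big].
\end{align*}
By {\bf (a1)} and \eqref{eq:breg},
\[
\langle g_{j,t-1},\theta_{j,t-1}-\theta_{j,t}\rangle\le\|\theta_{j,t-1}-\theta_{j,t}\|\le\frac\eta2+\frac1\eta D(\theta_{j,t},\theta_{j,t-1}).
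\]
For $t=1$ the left side is zero, so the term $\eta/2$ is not needed. Add the two inequalities and sum over $j$ and $t\in[T+1]$. Using \eqref{eq:breg}, we find that $J$ times the left side of the lemma is at most
\begin{equation}\label{eq:Z}
J\Big(\frac\Lambda\eta+\frac{\eta T}2\Big)+Z,\qquad
Z=\sum_{j,\rho}a_\rho\sum_{t=1}^{T+1}\big[D(u_j,w^\rho_{j,t})-D(u_j,\theta_{j,t})\big].
\end{equation}

The restriction of $u$ to $\Vc_c$ lies in $\Uc_c$. The optimality condition for \eqref{eq:global} and \eqref{eq:three} therefore give
\begin{equation}\label{eq:pyth}
\sum_{(j,\rho)\in\Ic_c}a_\rho D\big(u_j,(v_{c,t})_j\big)\le\sum_{(j,\rho)\in\Ic_c}a_\rho D(u_j,\theta_{j,t-\rho}).
\end{equation}
Delaying a sequence by $\rho$ slots removes nonnegative terms from its sum and adds at most $\rho$ terms $D(u_j,0)\le\Lambda$. The sets $\Ic_c$ partition $\Vc\times[\Delta]$. We apply the delay bound, then \eqref{eq:pyth}, and then the delay bound again:
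\begin{align*}
\sum_{j,\rho}a_\rho\sum_{t=1}^{T+1}D(u_j,w^\rho_{j,t})
&\le\sum_{j,\rho}a_\rho\Big[\rho\Lambda+\sum_{t=1}^{T+1}D\big(u_j,(v_{c_\rho(j),t})_j\big)\Big]\\
&\le\sum_{j,\rho}a_\rho\Big[\rho\Lambda+\sum_{t=1}^{T+1}D(u_j,\theta_{j,t-\rho})\Big]
\le\sum_{j,\rho}a_\rho\Big[2\rho\Lambda+\sum_{t=1}^{T+1}D(u_j,\theta_{j,t})\Big].
\end{align*}
Hence $Z\le2J\Lambda\sum_\rho\rho a_\rho$. By \eqref{eq:par}, $\sum_{\rho'\ge\rho}a_{\rho'}=24/b_\rho$, and so $\sum_\rho\rho a_\rho=24\sum_\rho1/b_\rho$. Substituting this and $\eta=\sqrt{2\Lambda/T}$ into \eqref{eq:Z} proves the lemma.

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}

Fix $j,t,x$ and drop the indices $j,t$. Let
\[
d_\rho=|F^\rho(x)-f_\theta(x)|,\qquad \delta_\rho=\|w^\rho-\theta\|,\qquad \xi_\rho=(d_\rho-b_\rho)_+ .
\]
Since $|f_{w^\rho}(x)-f_\theta(x)|\le\delta_\rho$, the properties of $M$ give
\begin{equation}\label{eq:rec}
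d_\Delta\le\delta_\Delta,\qquad d_\rho\le M(d_{\rho+1},\delta_\rho)\quad(\rho<\Delta).
\end{equation}
At the largest radius, $\xi_\Delta\le(\delta_\Delta-b_\Delta)_+\le\delta_\Delta^2/(4b_\Delta)\le a_\Delta\delta_\Delta^2/2$. For $\rho<\Delta$,
\[
d_\rho\le M(b_{\rho+1}+\xi_{\rho+1},\,\delta_\rho+\xi_{\rho+1})=b_\rho+\xi_{\rho+1}+W_\rho,\qquad
W_\rho=\varphi(b_\rho/2)+\varphi(\delta_\rho-b_{\rho+1}).
\]
If $\delta_\rho\le b_\rho/2$, then $\delta_\rho-b_{\rho+1}\le-b_\rho/2$, and so $W_\rho\le0$. Otherwise $2\delta_\rho/b_\rho>1$, and the monotonicity and concavity of $\varphi$ give
\[
W_\rho\le2\varphi(\delta_\rho)\le2\varphi\Big(\frac{b_\rho}2\Big)\Big(\frac{2\delta_\rho}{b_\rho}\Big)^2
=\frac{8(b_{\rho+1}-b_\rho)}{b_\rho^2}\,\delta_\rho^2
\le\frac{12(b_{\rho+1}-b_\rho)}{b_\rho b_{\rho+1}}\,\delta_\rho^2=\frac{a_\rho\delta_\rho^2}2 .
\]
The last inequality uses $b_{\rho+1}\le3b_\rho/2$, which holds because $\varphi$ is $1$-Lipschitz. In both cases $\xi_\rho\le\xi_{\rho+1}+a_\rho\delta_\rho^2/2$. Summing over $\rho$ yields $d_1\le b_1+\xi_1\le\Gamma$.

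The argument uses only \eqref{eq:rec}. For the linear link, the triangle inequality gives \eqref{eq:rec} also when $d_\rho$ is the distance between $\theta$ and the parameter of $F^\rho$. In that case the lemma holds in the parameter norm.

\end{document}
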